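# A Sharp Rigidity Law for Atomic Features, Within and Across Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a sparse dictionary must survive in a less efficient dictionary for the same data. Suppose two stable (restricted-isometry) dictionaries describe a representation exactly, using $K$ and $k$ features per input on average, and the amplitudes of the first have a density. Then their features can be matched one-to-one so that, on average, at least
$$K-(\gamma^{-2}-1)(k-K)$$
matched pairs fire together, where $\gamma$ is a combined stability constant. Dictionary sizes and feature co-occurrence are arbitrary. The bound, truncated at zero, is best possible for every $\gamma$ and $k/K$. Thus a positive fraction of activations is forced to be shared exactly when $k<K/(1-\gamma^2)$. Under stronger stability and amplitude conditions, the same law holds approximately for lossy dictionaries, and for dictionaries of two *different models* whose inner products are uniformly close. The error constants do not depend on sparsity, dictionary size, or dimension.

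## 1 Introduction

A sparse autoencoder (SAE) approximates a language model representation $f(x)\in\mathbb R^d$ by a short nonnegative combination of learned directions. We would like to know when the resulting features are a property of the data, and when they are an accident of the SAE or of the model.

Peng, Kleinberg, and Garg [1] address this question with an *atomic theory*. They postulate that $f(x)=Az(x)$ for a $K$-sparse code $z$. Under regularity conditions, they prove that near-optimal stable dictionaries recover the most prevalent coordinates of $z$, the atoms. They also propose an informal *rigidity principle*, according to which any efficient sparse description is pushed toward the same concepts.

Two parts of that principle lie beyond their theorems.

**Imperfect efficiency.** Their recovery theorem needs the learned description length $k$ to equal $K$. But $K$ is unknown, and their experiments find features that persist as $k$ goes from 32 to 128. How much excess description length can be tolerated?

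**Different models.** They find thousands of matching features between SAEs for two embedding models, and hypothesize *platonic atoms* common to both. In superposition, two models with the same atoms need not be related by any linear map. What could force their features to agree?

We give one inequality that addresses both questions for stable dictionaries.

- **The exact rate of loss (Theorem 1).** For exact descriptions with continuous amplitudes, each extra active feature destroys at most $\gamma^{-2}-1$ shared activations. This rate is attained in the limit. Once $k\ge K/(1-\gamma^2)$, every atom can be lost.
- **The same rate for lossy dictionaries and across models (Theorem 2, Corollary 3).** The law survives a small loss per active feature, provided the amplitudes are spread out and the learned dictionary is stable on triples of supports. It also survives replacing the model by any other whose inner products are uniformly close on the scale of one feature.

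For example, in the exact setting with $\gamma^2=0.95$, overestimating $K$ fourfold still preserves more than 84% of atomic activations. Complete failure first becomes possible at $k=20K$.

## 2 Overview

**Counting shared features.** When features are hierarchical, directions are not identifiable, because a child can trade a multiple of its parent's direction [1]. We therefore compare *when* features fire. We pair the features of two dictionaries once, for all inputs, and count the pairs that are active together. Dividing the expected count by $K$ gives recall, and dividing by $k$ gives precision.

**Why there is a threshold.** Suppose each input has one active atom. A second dictionary could spell every atom with $k$ orthonormal letters, reusing each letter in many atoms. No letter would then identify an atom. However, two equally weighted spellings with one common letter have cosine $1/k$. If the atoms are closer to orthogonal than that, this reuse is impossible. Theorem 1 shows that a block version of this example is the worst case, even with arbitrary correlations and hierarchies.

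**From one model to two.** Perturb the active amplitudes of an input slightly, and find another input that realizes the perturbed representation. The response of a second model to this change gives each active atom a local direction in the second model's space. Agreement of inner products makes these directions consistent across inputs. That consistency takes the place of a global linear map.

## 3 Theoretical Results

Inputs are drawn from a distribution $\mathcal D$ on a standard Borel space, and representations are square integrable. A *dictionary* is a matrix together with a nonnegative code. We compare $(A,z)$, with $M$ features, to $(B,u)$, with $m$ features. Write
$$S(x)=\operatorname{supp}z(x),\quad T(x)=\operatorname{supp}u(x),\quad E_i=\{z_i>0\},\quad F_j=\{u_j>0\}.$$
The prevalences are $p_i=\Pr[E_i]$ and $q_j=\Pr[F_j]$. Features of prevalence zero are deleted. The *average* description lengths are $K=\sum_ip_i$ and $k=\sum_jq_j$. A support is *realized* if it has positive probability.

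**Definition 1.** A dictionary $(A,z)$ is *$(\gamma_A,s)$-stable*, for $\gamma_A\in(0,1]$, if

- $\|Av\|\le\|v\|$ whenever $v$ is supported in one realized support, and
- $\|Av\|\ge\gamma_A\|v\|$ whenever $v$ is supported in a union of at most $s$ realized supports.

The first condition fixes the scale. A $k$-sparse dictionary in the sense of [1], with lower restricted isometry constant $\gamma_0$, is $(\gamma_0/\sqrt k,2)$-stable after rescaling. For fixed $s$ and supports of size at most $k$, random directions achieve any constant below one in dimension $O(k\log m)$ [9].

**Definition 2.** The *overlap* of two codes is
$$\operatorname{Ov}(z,u)=\max_\pi\sum_{(i,j)\in\pi}\Pr[E_i\cap F_j],$$
where $\pi$ ranges over one-to-one partial matchings of $[M]$ with $[m]$.

Throughout, the combined stability constant is
$$\gamma=\gamma_A\gamma_B^2 .$$
We assume $\gamma<1$, which can always be arranged by lowering $\gamma_A$ slightly.

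**Theorem 1 (The Rigidity Law).**

*(a) Let $(A,z)$ be $(\gamma_A,2)$-stable and $(B,u)$ be $(\gamma_B,2)$-stable. Suppose $Az=Bu$ almost surely, and that $z_S$ has a density conditional on each realized support $S$. Then*
$$\operatorname{Ov}(z,u)\ \ge\ K-(\gamma^{-2}-1)(k-K).$$

*(b) Fix $\gamma\in(0,1)$ and $r\ge1$. Over all such pairs with combined constant $\gamma$ and $k/K=r$,*
$$\inf\frac{\operatorname{Ov}(z,u)}K=\max\bigl\{0,\ 1-(\gamma^{-2}-1)(r-1)\bigr\}.$$
*The infimum is approached with $B$ orthonormal.*

The case $k=K$ can be proved by intersecting supports. For $k>K$, each support has spare room, and the difficulty is to choose one matching that works across all of them.

Our proof expresses the atoms in the coordinates of $B$. A small overlap gives, by duality, a cheap fractional vertex cover. The level sets of this cover define a chain of subspaces with small total dimension. We then show, one learned feature at a time, that the chain approximates that feature almost as well as the active atoms do. The squared distance grows by a factor of at most $\gamma^{-2}$. The squared distances to the active atoms add up to exactly $k-K$, which gives the bound.

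**Lossy dictionaries and different models.** Now let $f$ and $f'$ be two representations, possibly of different dimensions. The matrix $A$ lives in the space of $f$, and $(B,u)$ is a dictionary for $f'$. Set
$$L=\mathbb E\|f'(x)-Bu(x)\|^2,\qquad \beta=\sup_{x,x'}\bigl|\langle f(x),f(x')\rangle-\langle f'(x),f'(x')\rangle\bigr|.$$
The one-model case is $f'=f$, where $\beta=0$.

**Definition 3.** A *$(\sigma,\Lambda)$-nudge*, for $\sigma>0$, is a random triple $(x,g,\tilde x)$ with these properties:

- $x\sim\mathcal D$;
- given $x$, the vector $g$ has independent uniform signs on $S(x)$ and is zero elsewhere;
- the law of $\tilde x$ is at most $\Lambda\mathcal D$.

Its *defect* is $R=\mathbb E\|f(\tilde x)-f(x)-\sigma Ag\|^2$.

A small defect means that steering along the active features stays near the data. This is the only link between $A$ and $f$ in the next theorem. In particular, $(A,z)$ may itself be a learned dictionary.

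**Theorem 2 (The Rigidity Law Across Models).** *Let $(A,z)$ be $(\gamma_A,2)$-stable and $(B,u)$ be $(\gamma_B,3)$-stable. Suppose some $(\sigma,\Lambda)$-nudge satisfies*
$$\frac1{\sigma^2}\left(\frac{R+\Lambda L}{K+k}+\beta\right)\le\varepsilon$$
*with $\varepsilon\in(0,1]$. Then*
$$\operatorname{Ov}(z,u)\ \ge\ K-(\gamma^{-2}-1)(k-K)-C(K+k)\sqrt{\varepsilon\log(e/\varepsilon)},$$
*where $C$ depends only on $\gamma$.*

Good nudges exist under the amplitude assumption of [1], and more generally. Call $z$ *$(c_-,c_+)$-spread*, with $0<c_-\le c_+$, if there is a random variable $\omega$ such that

- $\omega$ determines $S$ and an axis-parallel unit cube in $\mathbb R_+^S$, and
- given $\omega$, the vector $z_S$ lies in that cube and has density between $c_-$ and $c_+$ on it.

The case $\omega=S$ with cube $(0,1)^S$ is the assumption of [1]. Another example is an arbitrary code whose active amplitudes each receive independent uniform jitter of unit width.

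**Corollary 3 (Shared Atoms).** *Assume the stability conditions of Theorem 2, and let $f=Az$ with $z$ $(c_-,c_+)$-spread. Then*
$$\operatorname{Ov}(z,u)\ \ge\ K-(\gamma^{-2}-1)(k-K)-C(K+k)\left(\frac L{K+k}+\beta\right)^{1/7},$$
*where $C$ depends only on $\gamma,c_-,c_+$.*

With $f'=f$, this is a recovery principle in which $K$ need not be known. With $f'\ne f$, it says that an efficient, accurate, stable SAE for the second model recovers the firing patterns of the *first* model's atoms when $\beta$ is small. We do not assume that the second model was built from those atoms.

Learned dictionaries can then be compared with one another. Composing their matchings with $z$ gives
$$\operatorname{Ov}(u,u')\ge\operatorname{Ov}(z,u)+\operatorname{Ov}(z,u')-K,$$
because $\Pr[F\cap F']\ge\Pr[E\cap F]+\Pr[E\cap F']-\Pr[E]$ for any three events.

The loss in Corollary 3 is divided by the description length, but $\beta$ is not. This difference is necessary.

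**Proposition 4.** *For all integers $K,n\ge2$, there are two representations with exact orthonormal dictionaries, amplitudes uniform on $(0,1)^K$, $k=K$, and $\beta\le1$, for which $\operatorname{Ov}(z,u)\le K/n$.*

Here $\mathbb E\|f\|^2=K/3$. So two models can agree on every inner product to within an $O(1/K)$ fraction of their mean squared norm and still share almost no activations.

## 4 Discussion and Further Results

**Dictionary size.** The uniqueness theorem of [1] shows that a smaller exact dictionary needs description length at least $2K$, provided every $K$-set of atoms occurs richly. Theorem 1 gives a counterpart for arbitrary supports. If the atoms are equally prevalent, then $\operatorname{Ov}\le mK/M$. Under the hypotheses of Theorem 1(a), it follows that
$$m\ge M\bigl(1-(\gamma^{-2}-1)(k/K-1)\bigr).$$

**Identifiability.** Classical uniqueness results compare dictionaries at a common sparsity [2, 3]. Garfinkle and Hillar [4] allow noise and some oversizing, for codes of the true or of minimal sparsity. They assume that intersections of supports isolate each atom. Nelson, Karaletsos, and Locatello [5] prove near-identifiability for two SAEs of equal sparsity under a similar separation condition. Both works impose stability on unions of observed supports, and Definition 1 follows them.

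Chanin and Garriga-Alonso [6] show experimentally that the wrong sparsity can distort features. The results above bound the damage to firing patterns for stable dictionaries, sharply in the worst case.

**Platonic representations.** Huh et al. [7] propose that the similarity structures of different models converge. Bangachev, Bresler, and Polyanskiy [8] explain such alignment using a model with shared sparse features. Theorem 2 goes in the opposite direction, from alignment to shared features.

**Origins of the method.** Passing from matrix closeness to a matching is in the spirit of Hoffman and Wielandt [10]. Our comparison between a chain of spans and a random span is related to the approximate submodularity of regression studied by Das and Kempe [11]. The three-point argument in Appendix C is a linearity test in the tradition of [12].

**Limitations.** Overlap is weighted by prevalence, so our results do not contain the atom-by-atom guarantees of [1]. They concern firing patterns, and do not identify directions or amplitudes. They also do not show that training finds a stable dictionary.

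Sharpness is in terms of the combined constant $\gamma$. If both dictionaries have the same constant $\gamma_0$, we locate the threshold for $k/K$ between $1/(1-\gamma_0^6)$ and $1/(1-\gamma_0^2)$. These differ by less than a factor of three. We do not claim that the error exponents are optimal, or that current models meet the hypotheses.

## A From Local Maps to a Global Matching

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $I_S$ be the coordinate projection onto $S(x)$. For a random vector $v$ with independent copy $v'$, write
$$\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2=\tfrac12\mathbb E\|v-v'\|^2,\qquad\operatorname{sd}(v)=\operatorname{Var}(v)^{1/2}.$$
A *field* is a vector $v_x\in\mathbb R^M$, depending on $x$, that is supported in $S(x)$. Unless stated otherwise, $C$ denotes constants depending only on $\gamma$.

If a real random variable $\xi$ vanishes outside an event of probability $\theta>0$, then Cauchy–Schwarz gives
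$$(\mathbb E\xi)^2\le\theta\,\mathbb E\xi^2,\qquad\operatorname{Var}(\xi)\ge\frac{1-\theta}{\theta}(\mathbb E\xi)^2.\tag{1}$$

Both theorems follow from the next lemma.

**Lemma 5.** *Let $\gamma\in(0,1)$ and $\eta\ge0$. Let $W\in\mathbb R^{m\times M}$ be fixed. For each input $x$, let $W_x\in\mathbb R^{m\times M}$ vanish outside $T(x)\times S(x)$ and satisfy $\|W_x\|\le1$, and let $N_x$ be a matrix with $M$ columns. Suppose that, conditional on any $F_j$, every field with $\|v_x\|\le c$ satisfies*
$$\gamma\operatorname{sd}(v_x)\le\operatorname{sd}(W_xv_x)+\|N_xv_x\|_{L^2}+c\eta.\tag{2}$$
*Set*
$$\Delta_x=WI_S-W_x,\qquad\Xi=\mathbb E\|\Delta_x\|_F^2+\mathbb E\|N_x\|_F^2+k\eta^2.$$
*Let $K'$ be the expected number of singular values of $W_x$ that are at least $\gamma/2$. Then for every $\tau\in(0,1]$,*
$$k-\operatorname{Ov}(z,u)\le\gamma^{-2}(k-K')+\tau k+C\sqrt{k\,\Xi\log(e/\tau)}.$$

*Proof.* Put $\mu=1-\gamma^2$, and let $w_i$ be the columns of $W$. Let $V_x$ be the pseudoinverse of $W_x$ after discarding singular values below $\gamma/2$. Then $\|V_x\|\le2/\gamma$, and $W_xV_x$ is an orthogonal projection within $\mathbb R^{T(x)}$. Therefore
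$$\sum_jq_j\,\mathbb E\bigl[\|e_j-W_xV_xe_j\|^2\mid F_j\bigr]=k-K'.\tag{3}$$

**Step 1: A chain of subspaces.** Egerváry's theorem [13, Theorem 17.1] equates the maximum weight of a bipartite matching with the minimum weight of a fractional vertex cover. So there are $\alpha_i,\lambda_j\ge0$ with
$$\alpha_i+\lambda_j\ge\Pr[E_i\cap F_j],\qquad\sum_i\alpha_i+\sum_j\lambda_j=\operatorname{Ov}(z,u).$$
Minimality gives $\lambda_j\le q_j$. For $t\in\mathbb R$, let $P_t$ be the orthogonal projection onto
$$\operatorname{span}\bigl(\{w_i:\alpha_i>t\}\cup\{e_j:\tau q_j>t\}\bigr)\subseteq\mathbb R^m.$$
These spaces decrease with $t$. We have $P_t=I$ below some positive value of $t$, and $P_t=0$ for large $t$. Counting spanning vectors gives $\int_0^\infty\operatorname{tr}P_t\,dt\le\sum_i\alpha_i+\tau k$.

For $s\in(0,1)$, define
$$y_{j,s}=(I-P_{sq_j-\lambda_j})e_j,\qquad Z_j=\int_0^1\|y_{j,s}\|^2ds.$$
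Then $q_jZ_j=\int_0^{q_j-\lambda_j}(1-\|P_te_j\|^2)\,dt$. Summing over $j$,
$$\sum_jq_jZ_j\ \ge\ k-\operatorname{Ov}(z,u)-\tau k.\tag{4}$$

**Step 2: A weighted Bessel inequality.** In Steps 2 and 3, fix $j$ and condition all expectations on $F_j$. Write $y_s=y_{j,s}$ and $\bar y=\int_0^1y_s\,ds$. Set
$$\theta_i=\Pr[E_i\mid F_j],\qquad\bar\theta_i=\min\{1,(\alpha_i+\lambda_j)/q_j\}\ge\theta_i.$$
By the definition of $P_t$,
$$\langle w_i,y_s\rangle=0\quad\text{for }s<\bar\theta_i.\tag{5}$$

Let $\ell_j$ be the integer power of two in $[q_j,2q_j)$, and put
$$\phi_j(\alpha)=\bigl(\mu+\gamma^2\min\{1,(\alpha+\lambda_j)/q_j\}\bigr)^{-1}.$$
Let $\Psi_j$ be the diagonal matrix with entries $\psi_i=\phi_j(\alpha_i)$ if $\alpha_i\le\ell_j$, and $\psi_i=\phi_j(0)$ otherwise. All entries are at most $1/\mu$. Collect the errors in
$$\epsilon_j^2=\eta^2+\mathbb E\|N_xV_xe_j\|^2+\int_0^1\mathbb E\Bigl[\|\Delta_x^\top y_s\|^2+\|N_x\Psi_jW_x^\top y_s\|^2\Bigr]ds.$$
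Our goal is
$$Z_j\le\gamma^{-2}\,\mathbb E\|e_j-W_xV_xe_j\|^2+C\epsilon_j.\tag{6}$$
Since $Z_j\le1$, we may assume $\epsilon_j\le1$.

For nonnegative numbers, $a\le b+c$ implies $a^2\le b^2+2ac$. So for fields bounded by a constant, (2) gives
$$\gamma^2\operatorname{Var}(v_x)\le\operatorname{Var}(W_xv_x)+C\bigl(\|N_xv_x\|_{L^2}+\eta\bigr).\tag{7}$$

Let $h$ be either $\bar y$ or $y_s-\bar y$. Take $v_x=\Psi_jW_x^\top h$, a field bounded by $2/\mu$, and write
$$G=\langle h,\mathbb EW_xv_x\rangle=\mathbb E\|\Psi_j^{1/2}W_x^\top h\|^2=\sum_i\psi_i^{-1}\,\mathbb Ev_{x,i}^2,$$
$$\rho(h)=\eta+\|N_xv_x\|_{L^2}+\|\Delta_x^\top h\|_{L^2}+\|\Delta_x^\top h\|_{L^2}^2.$$
Using $\|W_x\|\le1$, then (7) and (1),
$$
\begin{aligned}
\|\mathbb EW_xv_x\|^2&\le\mathbb E\|v_x\|^2-\operatorname{Var}(W_xv_x)\\
&\le\mu\,\mathbb E\|v_x\|^2+\gamma^2\|\mathbb Ev_x\|^2+C\rho(h)\\
&\le\sum_i(\mu+\gamma^2\bar\theta_i)\,\mathbb Ev_{x,i}^2+C\rho(h)\ \le\ G+C\rho(h).
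\end{aligned}
$$
To justify the last inequality, note that $\mu+\gamma^2\bar\theta_i=\psi_i^{-1}$ when $\alpha_i\le\ell_j$. For the other indices, $\bar\theta_i=1$, so $\langle w_i,h\rangle=0$ by (5). There $v_{x,i}=-\psi_i(\Delta_x^\top h)_i$, and these coordinates contribute at most $C\rho(h)$.

Now $2G\le\|h\|^2+\|\mathbb EW_xv_x\|^2$, so $G\le\|h\|^2+C\rho(h)$. Replacing $W_x$ by $WI_S=W_x+\Delta_x$ yields
$$\sum_i\theta_i\psi_i\langle w_i,h\rangle^2\le\|h\|^2+C\rho(h).\tag{8}$$

**Step 3: Proof of (6).** Let $\zeta_i=\langle w_i,\bar y\rangle$. If $\bar\theta_i=1$, then $\zeta_i=0$. If $\bar\theta_i<1$, apply (1) to $s\mapsto\langle w_i,y_s\rangle$, using (5):
$$\int_0^1\langle w_i,y_s-\bar y\rangle^2ds+\mu\zeta_i^2\ \ge\ \Bigl(\frac{\bar\theta_i}{1-\bar\theta_i}+\mu\Bigr)\zeta_i^2=\frac{\zeta_i^2}{\psi_i(1-\bar\theta_i)}.$$
Multiply by $\theta_i\psi_i$, sum over $i$, and apply (8). By Jensen's inequality, $\rho(\bar y)+\int_0^1\rho(y_s-\bar y)\,ds\le C\epsilon_j$. Hence
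$$
\begin{aligned}
\Sigma:=\sum_{i:\bar\theta_i<1}\frac{\theta_i\zeta_i^2}{1-\bar\theta_i}
&\le\int_0^1\|y_s-\bar y\|^2ds+\mu\|\bar y\|^2+C\epsilon_j\\
&=Z_j-\gamma^2\|\bar y\|^2+C\epsilon_j.
\end{aligned}\tag{9}
$$

Next take the field $v_x=V_xe_j$. Put $\bar v=\mathbb Ev_x$ and $\bar r=e_j-\mathbb EW_xv_x$. Each $y_s$ is an orthogonal projection of $e_j$, so
$$Z_j=\langle\bar y,e_j\rangle=\langle\bar y,\bar r\rangle+\langle\zeta,\bar v\rangle-\mathbb E\langle\Delta_x^\top\bar y,v_x\rangle.$$
The last term has absolute value at most $C\epsilon_j$. Only indices with $\theta_i>0$ and $\bar\theta_i<1$ contribute to $\langle\zeta,\bar v\rangle$. Summing over these indices and using (1),
$$2\langle\zeta,\bar v\rangle\le\Sigma+\sum_i\frac{1-\bar\theta_i}{\theta_i}\bar v_i^2\le\Sigma+\operatorname{Var}(v_x).$$
Also $2\langle\bar y,\bar r\rangle\le\gamma^2\|\bar y\|^2+\gamma^{-2}\|\bar r\|^2$. Combining these bounds with (9) and (7),
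$$2Z_j\le Z_j+\gamma^{-2}\bigl(\|\bar r\|^2+\operatorname{Var}(W_xv_x)\bigr)+C\epsilon_j.$$
The expression in parentheses equals $\mathbb E\|e_j-W_xv_x\|^2$. This proves (6).

**Step 4: Adding the errors.** Expectations are again unconditional. We show that
$$\sum_jq_j\epsilon_j^2\le C\,\Xi\log(e/\tau).\tag{10}$$
For $0<t<q_j$ we have $P_{\tau t}e_j=e_j$. Thus $(I-P_t)e_j=(P_{\tau t}-P_t)e_j$, and $P_{\tau t}-P_t$ is a projection. Substitute $t=sq_j-\lambda_j$ and use $1/q_j\le1/t$ to obtain
$$\sum_j\int_0^1y_{j,s}y_{j,s}^\top\,ds\ \preceq\ \int_0^\infty(P_{\tau t}-P_t)\frac{dt}t=\log(1/\tau)\,I.\tag{11}$$
The equality holds because the integral telescopes, with $P_t=I$ near zero and $P_t=0$ near infinity.

For a nonnegative quantity $\xi$, we have $q_j\mathbb E[\xi\mid F_j]\le\mathbb E\xi$. It therefore suffices to sum each error over all $j$ for fixed $x$. The bound on $V_x$ and (11) give
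$$\sum_j\|N_xV_xe_j\|^2\le C\|N_x\|_F^2,\qquad\sum_j\int_0^1\|\Delta_x^\top y_{j,s}\|^2ds\le\log(1/\tau)\|\Delta_x\|_F^2.$$

For the remaining error, let $D_{t,\ell}$ be the coordinate projection onto $\{i:t<\alpha_i\le\ell\}$. Then
$$\Psi_j=\phi_j(0)I+\int_0^{\ell_j}\phi_j'(t)D_{t,\ell_j}\,dt,\qquad|\phi_j'|\le\frac2{\mu^2\ell_j}.$$
With $\xi_{j,s}=W_x^\top y_{j,s}$, Cauchy–Schwarz gives
$$\|N_x\Psi_j\xi_{j,s}\|^2\le C\|N_x\xi_{j,s}\|^2+\frac C{\ell_j}\int_0^{\ell_j}\|N_xD_{t,\ell_j}\xi_{j,s}\|^2dt.$$
Since $\|W_x\|\le1$, the vectors $\xi_{j,s}$ also satisfy $\sum_j\int_0^1\xi_{j,s}\xi_{j,s}^\top ds\preceq\log(1/\tau)I$. The first terms therefore total at most $C\log(1/\tau)\|N_x\|_F^2$. Group the second terms by the power of two $\ell=\ell_j$. They total at most $C\log(1/\tau)$ times
$$\sum_\ell\frac1\ell\int_0^\ell\|N_xD_{t,\ell}\|_F^2\,dt=\sum_i\|N_xe_i\|^2\sum_{\ell\ge\alpha_i}\frac{\alpha_i}\ell\le2\|N_x\|_F^2.$$
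This proves (10).

Finally, multiply (6) by $q_j$ and sum. The lemma follows from (3), (4), (10), and $\sum_jq_j\epsilon_j\le(k\sum_jq_j\epsilon_j^2)^{1/2}$. ∎

## B Proof of Theorem 1 (the Rigidity Law)

**The lower bound.** Suppose $\operatorname{span}(A_S)\not\subseteq\operatorname{span}(B_T)$ for a pair of supports. Then the amplitudes $z_S$ with $A_Sz_S\in\operatorname{span}(B_T)$ form a proper subspace, so the pair $(S,T)$ has probability zero. There are finitely many pairs. After discarding a null set, $\operatorname{span}(A_{S(x)})\subseteq\operatorname{span}(B_{T(x)})$ for every $x$.

For $x\in E_i$, write $\gamma_Ba_i=Bw_i$ with $w_i$ supported in $T(x)$. By the stability of $B$ on pairs of supports, $w_i$ does not depend on $x$. These columns form a matrix $W$ with $BW=\gamma_BA$. Put $W_x=WI_S$. For $v$ supported in $S(x)$,
$$\|Wv\|\le\gamma_B^{-1}\|BWv\|=\|Av\|\le\|v\|.$$

We also need an upper bound for $B$ on a union of two realized supports. Split a vector $w$ supported there into disjointly supported parts $w',w''$, each inside one support. The parallelogram law gives
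$$\|Bw\|^2=2\|Bw'\|^2+2\|Bw''\|^2-\|B(w'-w'')\|^2\le(2-\gamma_B^2)\|w\|^2\le\gamma_B^{-2}\|w\|^2.\tag{12}$$
Hence, for $v$ supported in $S(x)\cup S(x')$,
$$\|Wv\|\ge\gamma_B\|BWv\|=\gamma_B^2\|Av\|\ge\gamma\|v\|.$$
Applying this to $v_x-v_{x'}$ gives (2) with $N_x=0$ and $\eta=0$. Moreover $\Xi=0$ and $K'=K$. Letting $\tau\to0$ in Lemma 5 gives $k-\operatorname{Ov}\le\gamma^{-2}(k-K)$, which is part (a).

**Sharpness.** Take integers $K_1<k_1$ with $K_1$ odd, and set $\mu_1=K_1/k_1$. The real Fourier modes on $\mathbb Z_{k_1}$ of frequency at most $(K_1-1)/2$ give a matrix $\Phi\in\mathbb R^{k_1\times K_1}$ with orthonormal columns. Every row has squared norm $\mu_1$. The range contains the constant vector, so after rotating the columns we may assume that $\Phi\mathbf 1$ is a positive multiple of $\mathbf 1$.

Let $B$ be the identity, with features indexed by the grid $\mathbb Z_{k_1}^n$. Label each grid point by the sum of its coordinates modulo $k_1$. Every axis-parallel line contains each label once. On each line, place $K_1$ atoms by copying the columns of $\Phi$ according to the labels.

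An input chooses a uniformly random line and activates its atoms, with amplitudes uniform on $(c,c+1)^{K_1}$. For large $c$, the code $u=Az$ is positive at every point of that line and zero elsewhere.

The matrix $A$ is an isometry on each support. Two distinct lines are either disjoint or meet at one point $j$. In the second case, coefficient vectors $v,v'$ on the two lines satisfy
$$2|\langle Av,Av'\rangle|=2|(Av)_j(Av')_j|\le\mu_1(\|v\|^2+\|v'\|^2).$$
So $(A,z)$ is $(\sqrt{1-\mu_1},2)$-stable. Each point lies on $n$ lines. Thus $\Pr[E_i\cap F_j]\le q_j/n$ for all $i,j$, and $\operatorname{Ov}\le k_1/n$.

Now use this construction with probability $\lambda$. Otherwise, activate one new orthogonal feature common to both dictionaries, with amplitude uniform on $(0,1)$. Then
$$K=\lambda K_1+1-\lambda,\qquad k=\lambda k_1+1-\lambda,\qquad\operatorname{Ov}\le1-\lambda+\frac kn=\frac{K-\mu_1k}{1-\mu_1}+\frac kn.$$
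Choose $\mu_1<\min\{1-\gamma^2,1/r\}$. The construction is then admissible with $\gamma_A=\gamma$ and $\gamma_B=1$, and some $\lambda\in[0,1]$ gives $k/K=r$. Let $n\to\infty$, and let $\mu_1$ increase to this minimum through fractions with odd numerator. The upper bound on $\operatorname{Ov}/K$ tends to the value in part (b). ∎

**Proof of Proposition 4.** Let the atoms be the points of $\mathbb Z_K^n$, with $f=z$. An input activates the points of a uniformly random axis-parallel line, with independent uniform amplitudes. The second model $f'=u$ has one coordinate for each incident point–line pair, and places the same amplitudes on the coordinates of the chosen line.

Inputs on the same line have equal inner products in both models. Distinct lines share at most one point, so $\beta\le1$. Finally, $\Pr[E_i\cap F_j]\le p_i/n$ for all $i,j$, so $\operatorname{Ov}\le K/n$. ∎

## C Proofs of Theorem 2 and Corollary 3 (Rigidity Across Models)

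**Proof of Theorem 2.** Pad with zeros so that both models have the same dimension. Write $\mathcal E=(K+k)\varepsilon$, and let $Q_x$ project onto $\operatorname{span}(B_{T(x)})$. Define the local responses
$$H_x=\sigma^{-1}\mathbb E[f(\tilde x)g^\top\mid x],\qquad H'_x=\sigma^{-1}\mathbb E[f'(\tilde x)g^\top\mid x].$$
Given $x$, the active coordinates of $g$ are centered and orthonormal. So Bessel's inequality gives $\|\mathbb E[\xi g^\top\mid x]\|_F^2\le\mathbb E[\|\xi\|^2\mid x]$ for every random vector $\xi$. Taking $\xi=f(\tilde x)-f(x)-\sigma Ag$,
$$\mathbb E\|H_x-AI_S\|_F^2\le R/\sigma^2\le\mathcal E.\tag{13}$$

**Step 1: The two responses have nearly the same geometry.** Expand $\langle H_xv,H_{x'}v'\rangle$ using independent nudges of $x$ and $x'$, allowing $x=x'$. Since $\mathbb E[|\langle g,v\rangle|\mid x]\le\|v\|$,
$$\bigl|\langle H_xv,H_{x'}v'\rangle-\langle H'_xv,H'_{x'}v'\rangle\bigr|\le\frac\beta{\sigma^2}\|v\|\|v'\|\le\varepsilon\|v\|\|v'\|.\tag{14}$$
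For a field bounded by $c$, the variances of $H_xv_x$ and $H'_xv_x$ therefore differ by at most $2c^2\varepsilon$. This holds conditional on any event of inputs, and gives
$$|\operatorname{sd}(H_xv_x)-\operatorname{sd}(H'_xv_x)|\le c\sqrt{2\varepsilon}.\tag{15}$$

Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [14, Theorem X.1.1]. Apply this to the Gram matrices of the active columns of $H_x$ and $H'_x$, using (14). Their polar decompositions then give an orthogonal matrix $O_x$ with $\|O_xH_x-H'_x\|_F^2\le\varepsilon|S(x)|$. Set $A'_x=O_xAI_S$. By (13),
$$\mathbb E\|A'_x-H'_x\|_F^2\le C\mathcal E.\tag{16}$$

**Step 2: The second response lies near the active span of $B$.** Given $(x,g)$, draw $x_+$ and $x_-$ from the conditional laws of $\tilde x$ given $(x,g)$ and $(x,-g)$. Each triple $(x,\pm g,x_\pm)$ has the law of the nudge. The terms $\pm\sigma Ag$ cancel in the second difference, so
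$$\mathbb E\|f(x_+)+f(x_-)-2f(x)\|^2\le4R.$$
Replacing $f$ by $f'$ changes this squared norm by at most $16\beta$ pointwise. Each of $x,x_+,x_-$ has expected squared reconstruction error at most $\Lambda L$. Also $\Pr[S(x)\ne\emptyset]\le K$. Stability of $B$ on triples now gives
$$\mathbb E\bigl[\mathbf 1_{S(x)\ne\emptyset}\,\|u(x_+)+u(x_-)-2u(x)\|^2\bigr]\le C(R+\Lambda L+\beta K).$$

Outside $T(x)$, the vector $u(x)$ vanishes and $u(x_\pm)$ are nonnegative, so there is no cancellation. Thus
$$\|(I-Q_x)Bu(x_+)\|\le\|u(x_+)_{T(x)^c}\|\le\|u(x_+)+u(x_-)-2u(x)\|.$$
Add the reconstruction error at $x_+$ and apply Bessel's inequality to $(I-Q_x)f'(x_+)$. Since $H'_x=0$ when $S(x)$ is empty, we obtain $\mathbb E\|(I-Q_x)H'_x\|_F^2\le C\mathcal E$. Together with (16),
$$\mathbb E\|(I-Q_x)A'_x\|_F^2+\mathbb E\|H'_x-Q_xA'_x\|_F^2\le C\mathcal E.\tag{17}$$

**Step 3: Applying Lemma 5.** Let $W_x$ be the matrix supported on $T(x)\times S(x)$ that satisfies $BW_x=\gamma_BQ_xA'_x$. Stability gives $\|W_x\|\le1$. Define $W$ by $w_i=\mathbb E[W_xe_i\mid E_i]$. By the stability of $B$ on pairs,
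$$\mathbb E\|\Delta_x\|_F^2=\sum_ip_i\operatorname{Var}(W_xe_i\mid E_i)\le\sum_ip_i\operatorname{Var}(Q_xA'_xe_i\mid E_i)\le C\mathcal E.$$
For the last inequality, replace $Q_xA'_x$ by $H'_x$, then by $H_x$, and then by $AI_S$, using (17), (15), and (13). The final vector $AI_Se_i$ is constant on $E_i$.

Now condition on $F_j$ and take a field bounded by $c$. By (12) and the same three replacements,
$$
\begin{aligned}
\operatorname{sd}(W_xv_x)&\ge\gamma_B^2\operatorname{sd}(Q_xA'_xv_x)\\
&\ge\gamma_B^2\operatorname{sd}(Av_x)-\|(H'_x-Q_xA'_x)v_x\|_{L^2}-\|(H_x-AI_S)v_x\|_{L^2}-c\sqrt{2\varepsilon}.
\end{aligned}
$$
Also $\operatorname{sd}(Av_x)\ge\gamma_A\operatorname{sd}(v_x)$. So (2) holds with
$$\eta=\sqrt{2\varepsilon},\qquad N_x=\sqrt2\begin{pmatrix}H'_x-Q_xA'_x\\H_x-AI_S\end{pmatrix},$$
and $\Xi\le C\mathcal E$.

It remains to bound $K'$. Suppose a unit vector $v$ supported in $S(x)$ has $\|W_xv\|<\gamma/2$. Then $\|Q_xA'_xv\|\le\gamma_B^{-1}\|W_xv\|<\gamma_A/2$, while $\|A'_xv\|\ge\gamma_A$. Hence $\|(I-Q_x)A'_xv\|\ge\gamma_A/2$. Summing over such right singular vectors and using (17) gives $K-K'\le C\mathcal E$.

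Lemma 5 with $\tau=\varepsilon$ now proves the theorem. ∎

**Proof of Corollary 3.** Here constants may also depend on $c_-$ and $c_+$. Fix $\sigma\in(0,1]$. Draw $(x,\omega)$ and independent signs $g$ on $S(x)$. Reflect each active coordinate of $z+\sigma g$ back into the cube of $\omega$, and call the result $\tilde z$. Draw $\tilde x$ from the conditional law of the input given $\omega$ and code $\tilde z$.

A symmetric reflected step preserves the uniform measure on the cube. So the conditional density of $\tilde z$ is at most $c_+$, and we have a nudge with $\Lambda=c_+/c_-$. An overshoot of size $t$ causes an error of size $2t$ in that coordinate. Therefore
$$R\le\mathbb E\|\tilde z-z-\sigma g\|^2\le c_+K\int_0^\sigma4t^2\,dt=\tfrac43c_+K\sigma^3.$$

Put $\delta=L/(K+k)+\beta$. If $\delta$ exceeds a small constant, the corollary is trivial for large $C$. For smaller positive $\delta$, take $\sigma=\delta^{1/3}$. Theorem 2 applies with $\varepsilon=C\delta^{1/3}\le1$, and $\sqrt{\varepsilon\log(e/\varepsilon)}\le C\delta^{1/7}$. For $\delta=0$, let $\sigma\to0$. ∎
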